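\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{A Short Proof of the Improved Gilbert--Varshamov Bound\\
for Linear Codes and Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a prime power $q$ and a relative distance $\delta=d/n$. Yuan and Zhu
improved the \emph{Gilbert--Varshamov} (GV) bound by a factor of order
$\sqrt n$, for $q$-ary linear codes with $0<\delta<1-1/q$ and for $q$-ary
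quantum codes with $0<\delta<1-1/q^2$. They later obtained a factor of order
$n$, in the quantum case under the entropy condition $H_{q^2}(\delta)<1/2$.

We give a short, self-contained proof of both theorems, with the factor $cn$
for a constant $c>0$ depending on $q$ and $\delta$. We keep the known idea of
deleting all low-weight codewords with one extra parity check, and we show that
it still works after the Hamming ball has been hashed by a random linear map.
The identity map gives the classical theorem. The map $(x\mid y)\mapsto y-Ax$,
with $A$ a random symmetric matrix, gives the quantum theorem, with no counting
in symplectic spaces. If $d$ is a rounding of $\delta n$ instead of being equal
to it, one irrational value of $\delta$ needs a separate argument in the
quantum case. We give that argument in an appendix.
\end{abstract}

\section{Introduction}

A basic question about error-correcting codes is how large a code of length $n$
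and minimum distance $d$ can be. Write
\[
\Vol_q(n,d)=\sum_{i=0}^{d}\binom ni(q-1)^i .
\]
Gilbert~\cite{Gil} showed that there is such a code over $\F_q$ with at least
$q^n/\Vol_q(n,d-1)$ codewords, and Varshamov~\cite{Var} gave the corresponding
result for linear codes.

Algebraic geometry codes beat this bound exponentially in a range of distances
when $q\ge49$ is a square~\cite{TVZ}. For general $q$ and fixed $d/n$, the known
gains are polynomial in $n$. Jiang and Vardy~\cite{JV} and Vu and Wu~\cite{VW}
gained a factor of order $n$ with nonlinear codes. Gaborit and
Z\'emor~\cite{GZ} matched it with binary linear codes of rate $1/2$ and special
lengths. Hao, Huang, Livshyts and Tikhomirov~\cite{HHLT} gained a factor of
order $\sqrt n$ for linear codes of any fixed rate by the method of moments.

Quantum stabilizer codes come from linear codes that are self-orthogonal under
a symplectic form, and they satisfy a GV bound of their own
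\cite{CRSS,AK,FM}. Yuan and Zhu~\cite{YZ1} proved a $\sqrt n$ improvement for
both linear and quantum codes. Their proof expands the failure probability by
inclusion--exclusion. In the quantum case it also estimates intersections of a
ball with many symplectic hyperplanes.

The simplest proof that we know of is in their later paper~\cite{YZ2}, which
reaches a factor of order $n$. It shows that the low-weight words of a random
code are linearly independent up to scalars, so that one more parity check
deletes them all. Saglam~\cite{Sag} uses the same deletion for binary linear
codes over a wider range of distances, and~\cite{YZ3} treats binary linear
codes by counting orbits. The proof in~\cite{YZ2} quotes from~\cite{YZ1} an
estimate on sums of low-weight vectors. Its quantum part assumes
$H_{q^2}(\delta)<1/2$ and redoes the argument modulo a random self-orthogonal
code. This takes an extension lemma, two estimates on the position of a fixed
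subspace relative to that code, and a count of two kinds of dependent sets
\cite[Section~4]{YZ2}.

\subsection{Our Results}

We derive the classical and quantum bounds from one proposition. Throughout, an
$[n,k,d]$ or $[[n,k,d]]$ code has minimum distance at least $d$, and $q$ is a
fixed prime power on which constants may depend, as they do in the proofs
of~\cite{YZ1}.

\paragraph{The Hamming GV Bound.}
The first result contains \cite[Theorem~4.1]{YZ1}, which has $d=\delta n$ and
$\sqrt n$ in place of $n$.

\begin{thm}\label{thm:linear}
Let $0<\delta<1-1/q$. There is a constant $c=c(q,\delta)>0$ such that, for all
positive integers $n,k,d$ with $|d-\delta n|\le1$, an $[n,k,d]$ linear code
over $\F_q$ exists whenever
\begin{equation}\label{eq:linear}
\frac{q^k-1}{q-1}<\frac{c\,n\,q^n}{\Vol_q(n,d-1)}.
\end{equation}
\end{thm}

The factor $n$ and the deletion step are due to~\cite{YZ2,Sag}, and for linear
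codes we follow their route. The saving here is in the estimate on sums. We
bound the probability that $u+v+y$ has low weight, where $u,v$ are random
low-weight vectors and $y$ is an \emph{arbitrary} shift. This takes one
application of Hoeffding's inequality and covers sums of every length at once.
It replaces the induction of \cite[Lemma~3.3]{YZ1} and the Fourier estimates
of~\cite{Sag}.

\paragraph{The Quantum GV Bound.}
In the same way, the second result contains \cite[Theorem~5.7 and
Corollary~5.8]{YZ1}.

\begin{thm}\label{thm:quantum}
Let $0<\delta<1-1/q^2$. There is a constant $c=c(q,\delta)>0$ such that the
following holds for all positive integers $n,k,d$ with $k\le n$ and
$|d-\delta n|\le1$. If
\begin{equation}\label{eq:quantum}
\frac{q^{2n-k}-1}{q-1}<\frac{c\,n\,q^{2n}}{\sum_{i=0}^{d-1}\binom ni(q^2-1)^i},
\end{equation}
then there is a symplectic self-orthogonal code $\cC\subseteq\F_q^{2n}$ of
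dimension $k$ whose dual $\cC^{\perp_S}$ has symplectic distance at least $d$.
In particular, a $q$-ary $[[n,n-k,d]]$ quantum code exists.
\end{thm}

This is where the main simplification lies. We take all parity checks from one
self-dual code, so that they are orthogonal to each other automatically. What
remains is the classical problem for the image of the ball under a linear map
$\pi$. The only probabilistic property of $\pi$ that we need is
$\Pr[\pi(v)=0]\le q^{-n}$ for each single vector $v\neq0$. None of the
symplectic estimates of~\cite{YZ1,YZ2} is required.

Passing to a classical problem through a self-dual code is the idea behind the
codeword stabilized codes of Cross, Smith, Smolin and Zeng~\cite{CSSZ}, and it
was used for GV-type bounds in~\cite{KDP,AsK}. Our observation is that the
deletion argument survives this passage.

The short proof applies to every $\delta$ except the solution of
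$H_{q^2}(\delta)=1/2$. We check that this number is irrational. Hence the short
proof gives the theorems of~\cite{YZ1}, where $d=\delta n$, in their entire
range. The exceptional value matters only if $\delta n$ is rounded, as in the
restatement \cite[Lemma~2.7]{YZ2}. For completeness we treat it by a different
argument in the appendix. To our knowledge the factor $n$ is new at that value.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls standard facts.
Section~\ref{sec:general} proves the main proposition and
Theorem~\ref{thm:linear}. Section~\ref{sec:quantum} deduces the quantum bound.
Appendix~\ref{app} covers the exceptional irrational value and is not used in
the rest of the paper.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma=\F_q$ in the classical case and $\Sigma=\F_q^2$ in the quantum
case, and put $Q=|\Sigma|$. The weight $\wt(v)$ of $v\in\Sigma^n$ is its number
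of nonzero symbols. In the quantum case we identify $(x\mid y)\in\F_q^{2n}$
with $((x_i,y_i))_{i\le n}\in\Sigma^n$, so that $\wt$ is the symplectic weight.
The symplectic form is
\[
\langle(x\mid y),(x'\mid y')\rangle_S=x\cdot y'-y\cdot x'.
\]
We write $\cC^{\perp_S}$ for the dual of a linear code $\cC$ under this form,
and call $\cC$ self-orthogonal if $\cC\subseteq\cC^{\perp_S}$. We use two
standard results.

\begin{lemma}[Stabilizer construction \cite{AK,KKKS}]\label{lem:stab}
Let $\cC\subseteq\F_q^{2n}$ be self-orthogonal of dimension $k$. If every
nonzero vector of $\cC^{\perp_S}$ has weight at least $d$, then a $q$-ary
$[[n,n-k,d]]$ quantum code exists.
\end{lemma}

\begin{lemma}[Hoeffding's inequality \cite{Hoe}]
If $S$ is a sum of $n$ independent $\{0,1\}$-valued random variables and
$a\ge0$, then $\Pr[S\le\E S-a]\le e^{-2a^2/n}$.
\end{lemma}

Fix $0<\delta<1-1/Q$, let $|d-\delta n|\le1$, and put
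\[
p=\frac{d-1}{n},\qquad B=\{v\in\Sigma^n:\wt(v)\le pn\}.
\]
The ball $B$ is closed under multiplication by scalars from $\F_q$. The left
sides of \eqref{eq:linear} and \eqref{eq:quantum} are at least $1$, so any
finite set of lengths can be excluded by decreasing $c$. \emph{We therefore
assume that $n$ is large in terms of $q$ and $\delta$.} Note that $p\to\delta$.

We compare the uniform distribution on $B$ with a product distribution in the
usual way. Let $\tau=p/(1-1/Q)<1$. A \emph{noise vector} $X\in\Sigma^n$ has
independent symbols, each of which is drawn uniformly from $\Sigma$ with
probability $\tau$ and is set to $0$ otherwise. Each symbol is thus nonzero with
probability $p$. The entropy function is
$H_Q(p)=p\log_Q(Q-1)-p\log_Qp-(1-p)\log_Q(1-p)$.

\begin{lemma}\label{lem:noise}
We have $Q^{nH_Q(p)}/(n+1)\le|B|\le Q^{nH_Q(p)}$. Moreover,
$1/|B|\le(n+1)\Pr[X=v]$ for every $v\in B$.
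\end{lemma}

\begin{proof}
The probability $\Pr[X=v]$ decreases with $\wt(v)$ and equals $Q^{-nH_Q(p)}$ at
weight $pn$. So it is at least $Q^{-nH_Q(p)}$ on $B$, which gives the upper
bound on $|B|$. The integer $pn$ is the most likely value of the binomial
variable $\wt(X)$, so $|B|\,Q^{-nH_Q(p)}\ge\Pr[\wt(X)=pn]\ge1/(n+1)$. The other
two claims follow.
\end{proof}

\section{A General Improvement of the GV Bound by Hashing}\label{sec:general}

We first show that a sum of random vectors from $B$ rarely lies in $B$.

\begin{lemma}\label{lem:sum}
There is a constant $\gamma=\gamma(Q,\delta)>0$ such that, for independent
uniform $u,v\in B$ and every $y\in\Sigma^n$,
\[
\Pr[u+v+y\in B]\le e^{-\gamma n}.
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be independent noise vectors. The symbols of $X+X'+y$ are
independent. With probability $2\tau-\tau^2$ at least one of $X_i,X_i'$ is drawn
uniformly, and then $X_i+X_i'+y_i$ is uniform too. So each symbol is nonzero
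with probability at least $(1-1/Q)(2\tau-\tau^2)=p+p(1-\tau)$. By
Lemma~\ref{lem:noise} and Hoeffding's inequality,
\[
\Pr[u+v+y\in B]\le(n+1)^2\Pr[\wt(X+X'+y)\le pn]\le(n+1)^2e^{-2p^2(1-\tau)^2n}.
\]
Since $p(1-\tau)$ tends to a positive limit, the lemma follows.
\end{proof}

Call a random $\F_q$-linear map $\pi:\Sigma^n\to\F_q^n$ a \emph{hash} if
$\Pr[\pi(v)=0]\le q^{-n}$ for every $v\ne0$. The next proposition is the core of
both theorems.

\begin{prop}\label{prop:main}
Suppose that $Q^{H_Q(\delta)}<q$. There is a constant $\beta=\beta(q,Q,\delta)>0$
such that the following holds for large $n$. Let $\pi$ be a hash and let $r$ be
an integer with $|B|\le\beta n\,q^{r-1}$. Then, for some value of $\pi$ and some
matrix $P\in\F_q^{r\times n}$,
\[
P\pi(v)\ne0\qquad\text{for all nonzero }v\in B.
\]
\end{prop}

\begin{proof}
Put $\eta=e^{-\gamma n}+|B|q^{-n}$. By the assumption and
Lemma~\ref{lem:noise}, we can choose $\beta>0$ with $\eta<e^{-\beta n}$ for
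large $n$. Let $\lambda=|B|q^{1-r}\le\beta n$. As $|B|$ grows exponentially, we
have $r\ge1$.

Let $s$ be a sum of $\ell\ge2$ independent uniform vectors of $B$, chosen
independently of $\pi$. Conditioning on all but two summands,
Lemma~\ref{lem:sum} gives $\Pr[s\in B]\le e^{-\gamma n}$. For a fixed
$s\notin B$, each of the $|B|$ events $\pi(s-b)=0$ with $b\in B$ has probability
at most $q^{-n}$. Hence
\begin{equation}\label{eq:eta}
\Pr[\pi(s)\in\pi(B)]\le\eta .
\end{equation}

Choose $M\in\F_q^{(r-1)\times n}$ uniformly and independently of $\pi$. Call a
set $T\subseteq B$ with $|T|\ge2$ \emph{bad} if
\begin{enumerate}
\item[(a)] $\pi\bigl(\sum_{v\in T}v\bigr)\in\pi(B)$, and
\item[(b)] the vectors $\pi(v)$, $v\in T$, are linearly independent and lie in
$\ker M$.
\end{enumerate}
By \eqref{eq:eta}, the expected number of $\ell$-element sets satisfying (a) is
at most $\eta|B|^\ell/\ell!$. Given $\pi$, each of them satisfies (b) with
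probability $0$ or $q^{-(r-1)\ell}$. So the probability that there is a bad set,
or that $\pi$ vanishes at a nonzero vector of $B$, is at most
\[
\eta\sum_{\ell\ge2}\frac{\lambda^\ell}{\ell!}+|B|q^{-n}\le\eta e^{\lambda}<1 .
\]
Fix $\pi$ and $M$ for which neither happens.

Choose $v_1,\dots,v_m\in B$ whose images form a basis of the span of
$\pi(B)\cap\ker M$, and choose $h\in\F_q^n$ with $h\cdot\pi(v_i)=1$ for all $i$.
Let $P$ be $M$ with the row $h$ appended. Suppose that $v\in B$ is nonzero and
$M\pi(v)=0$. Then $0\ne\pi(v)=\sum_ia_i\pi(v_i)$ for some scalars $a_i$. The set
$\{a_iv_i:a_i\ne0\}\subseteq B$ satisfies (a) and (b) but is not bad, so exactly
one coefficient $a_i$ is nonzero. Therefore $h\cdot\pi(v)=a_i\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $\Sigma=\F_q$. Then $H_q(\delta)<1$ and the identity map is a hash. Put
$r=n-k$ and $c\le\beta/q^2$. Since $q^{k-1}\le(q^k-1)/(q-1)$,
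condition~\eqref{eq:linear} gives $|B|\le\beta n\,q^{r-1}$. The kernel of the
matrix $P$ from Proposition~\ref{prop:main} has dimension at least $k$ and no
nonzero vector of weight less than $d$. Any $k$-dimensional subspace of it is
the required code.
\end{proof}

\section{Extension to the Quantum GV Bound}\label{sec:quantum}

Now let $\Sigma=\F_q^2$ and $Q=q^2$. All we need is a suitable hash.

\begin{lemma}\label{lem:hash}
If $A$ is a uniformly random symmetric $n\times n$ matrix over $\F_q$, then
$\pi(x\mid y)=y-Ax$ is a hash.
\end{lemma}

\begin{proof}
If $x=0$ and $y\ne0$, then $\pi(x\mid y)\ne0$. Suppose that $x_i\neq0$. The
linear map $A\mapsto Ax$ is onto $\F_q^n$: for $A$ supported on row and column
$i$, the entry $A_{ji}$ determines $(Ax)_j$ for $j\ne i$, and $A_{ii}$ then
adjusts $(Ax)_i$. So $Ax$ is uniform, and it equals $y$ with probability
$q^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum} when $H_{q^2}(\delta)\ne1/2$]
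Since $q^{2n-k-1}\le(q^{2n-k}-1)/(q-1)$, condition~\eqref{eq:quantum} gives
\begin{equation}\label{eq:reduced}
|B|\le c\,n\,q^{k+1}.
\end{equation}
If $H_{q^2}(\delta)>1/2$, then $|B|/q^n$ grows exponentially by
Lemma~\ref{lem:noise}. For $c\le1$ and large $n$, no $k\le n$ satisfies
\eqref{eq:reduced}, and there is nothing to prove.

If $H_{q^2}(\delta)<1/2$, take $c\le\beta/q^2$ and apply
Proposition~\ref{prop:main} with $r=k$ and the hash of Lemma~\ref{lem:hash}. We
obtain a symmetric matrix $A$ and a $k\times n$ matrix $P$. Let
$U\subseteq\F_q^n$ be a $k$-dimensional subspace containing the rows of $P$, and
let
\[
\cC=\{(u\mid Au):u\in U\}.
\]
Because $A$ is symmetric, $\langle(u\mid Au),v\rangle_S=u\cdot\pi(v)$ for all
$u$ and $v$. As $\pi$ vanishes on $\cC$, this shows that $\cC$ is
self-orthogonal. It also shows that $P\pi(v)=0$ for every $v\in\cC^{\perp_S}$,
so $\cC^{\perp_S}$ contains no nonzero vector of $B$. Lemma~\ref{lem:stab} gives
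the quantum code.
\end{proof}

Finally, we check that the excluded case cannot occur when $d=\delta n$.

\begin{lemma}\label{lem:irrational}
No rational number $\delta\in(0,1)$ satisfies $H_{q^2}(\delta)=1/2$.
\end{lemma}

\begin{proof}
Write $\delta=a/m$ in lowest terms and put $b=m-a$. The equation becomes
$(q^2-1)^am^m=q^ma^ab^b$. Since $m$ is coprime to $ab$ and $q$ is coprime to
$q^2-1$, we get $m=q$, and so $(q^2-1)^a=a^ab^b$. If $a=1$, this reads
$b(b+2)=b^b$, which has no solution in positive integers. If $a\ge2$, then
$\gcd(a,b)=1$ forces $b=g^a$ and $q^2-1=ag^b$ for a positive integer $g$ coprime
to $a$. Here $g\ge2$ because $q^2-1>a$. Thus $b\ge8$ and $b>a$, which gives the
contradiction $q^2<4b^2\le2^b<ag^b$.
\end{proof}

This completes the proof of both theorems in the form stated in~\cite{YZ1}, with
$n$ in place of $\sqrt n$.

\begin{thebibliography}{99}\small

\bibitem{AK} A. Ashikhmin and E. Knill, Nonbinary quantum stabilizer codes,
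\emph{IEEE Trans. Inf. Theory} 47 (2001), 3065--3072.

\bibitem{AsK} T. Aswanth and N. Kashyap, Lifting an $[n,k,d]$ binary linear code
to an $[[n,k,d]]$ quantum stabilizer code, arXiv:2610.14192.

\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane,
Quantum error correction and orthogonal geometry, \emph{Phys. Rev. Lett.} 78
(1997), 405--408.

\bibitem{CSSZ} A. Cross, G. Smith, J. A. Smolin and B. Zeng, Codeword stabilized
quantum codes, arXiv:0708.1021.

\bibitem{FM} K. Feng and Z. Ma, A finite Gilbert--Varshamov bound for pure
stabilizer quantum codes, \emph{IEEE Trans. Inf. Theory} 50 (2004), 3323--3325.

\bibitem{GZ} P. Gaborit and G. Z\'emor, Asymptotic improvement of the
Gilbert--Varshamov bound for linear codes, \emph{IEEE Trans. Inf. Theory} 54
(2008), 3865--3872.

\bibitem{Gil} E. N. Gilbert, A comparison of signalling alphabets, \emph{Bell
Syst. Tech. J.} 31 (1952), 504--522.

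\bibitem{HHLT} J. Hao, H. Huang, G. V. Livshyts and K. Tikhomirov, Distribution
of the minimum distance of random linear codes, \emph{IEEE Trans. Inf. Theory}
68 (2022), 6388--6401.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random
variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JV} T. Jiang and A. Vardy, Asymptotic improvement of the
Gilbert--Varshamov bound on the size of binary codes, \emph{IEEE Trans. Inf.
Theory} 50 (2004), 1655--1664.

\bibitem{KKKS} A. Ketkar, A. Klappenecker, S. Kumar and P. K. Sarvepalli,
Nonbinary stabilizer codes over finite fields, \emph{IEEE Trans. Inf. Theory} 52
(2006), 4892--4914.

\bibitem{Kla} B. Klartag, Poisson approximation of random lattices, preprint.

\bibitem{KDP} A. A. Kovalev, I. Dumer and L. P. Pryadko, Low-complexity quantum
codes designed via codeword-stabilized framework, arXiv:1108.5490.

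\bibitem{Sag} M. Saglam, Linear codes exceeding the Gilbert--Varshamov bound,
arXiv:2612.08065.

\bibitem{Sch} W. M. Schmidt, The measure of the set of admissible lattices,
\emph{Proc. Amer. Math. Soc.} 9 (1958), 390--403.

\bibitem{Tay} D. E. Taylor, \emph{The Geometry of the Classical Groups},
Heldermann, Berlin, 1992.

\bibitem{TVZ} M. A. Tsfasman, S. G. Vl\u{a}du\c{t} and T. Zink, Modular curves,
Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,
\emph{Math. Nachr.} 109 (1982), 21--28.

\bibitem{Var} R. R. Varshamov, Estimate of the number of signals in error
correcting codes, \emph{Dokl. Akad. Nauk SSSR} 117 (1957), 739--741.

\bibitem{VW} V. Vu and L. Wu, Improving the Gilbert--Varshamov bound for $q$-ary
codes, \emph{IEEE Trans. Inf. Theory} 51 (2005), 3200--3208.

\bibitem{YZ1} C. Yuan and R. Zhu, Improvement of the Gilbert--Varshamov bound
for linear codes and quantum codes, arXiv:2601.18590.

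\bibitem{YZ2} C. Yuan and R. Zhu, A $\Theta(n)$-multiplicative improvement of
the Gilbert--Varshamov bound for linear and quantum codes, arXiv:2611.16447.

\bibitem{YZ3} C. Yuan and R. Zhu, Constructing binary linear codes beyond the
Gilbert--Varshamov bound in subexponential time, arXiv:2612.33935.

\end{thebibliography}

\appendix

\section{Rounded Distances at the Irrational Threshold}\label{app}

We prove Theorem~\ref{thm:quantum} when $H_{q^2}(\delta)=1/2$. By
Lemma~\ref{lem:irrational}, this case arises only if $d\ne\delta n$. The hash
now has too small a range, and we return to inclusion--exclusion, as
in~\cite{YZ1}. We sum only over independent sets, in the spirit of Schmidt's
sieve for random lattices~\cite{Sch}; see also~\cite{Kla}. We use Witt's theorem
\cite[Chapter~7]{Tay}: a linear bijection between two subspaces of $\F_q^{2n}$
that preserves the symplectic form extends to a symplectic automorphism of
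$\F_q^{2n}$.

Let $V=\F_q^{2n}$, and fix a nontrivial additive character $\chi$ of $\F_q$.
Call a vector \emph{heavy} if its weight exceeds $pn/2$.

\begin{lemma}\label{lem:heavy}
There is a constant $\alpha\in(0,\ln q)$ such that, for uniform $v\in B$ and
every heavy $y\in V$, each of
\[
\Pr[v\text{ is not heavy}],\qquad\Pr[v+y\in B],\qquad
|\E\chi(\langle v,y\rangle_S)|
\]
is at most $\varepsilon:=e^{-\alpha n}$.
\end{lemma}

\begin{proof}
A noise vector satisfies $\E\,\wt(X)=pn$ and
$\E\,\wt(X+y)=pn+(1-\tau)\wt(y)$. So the first two bounds follow from
Lemma~\ref{lem:noise} and Hoeffding's inequality. Given the support of $v$, its
nonzero symbols are independent and uniform in $\Sigma\setminus\{0\}$. Each
position in $\supp(v)\cap\supp(y)$ then contributes a factor $-1/(Q-1)$ to the
expectation of the character, and the other positions contribute $1$. As
$Q\ge4$, Lemma~\ref{lem:noise} gives
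\[
|\E\chi(\langle v,y\rangle_S)|\le\E\,3^{-|\supp(v)\cap\supp(y)|}
\le(n+1)(1-2p/3)^{\wt(y)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum} when $H_{q^2}(\delta)=1/2$]
Let $t$ be the largest odd integer with $q^{2t}\le e^{\alpha n/2}$, and put
\[
\xi=q^{2t}\varepsilon\le e^{-\alpha n/2},\qquad \mu=\frac{|B|\,q^{-k}}{q-1}.
\]
By \eqref{eq:reduced} we have $\mu\le(t+1)/e^2$ if $c$ is small enough. Note
that $q^{-n}\le\varepsilon$, and that $1/|B|\le\varepsilon$ because $0$ is not
heavy. Let $\cC$ be a uniformly random self-orthogonal code of dimension $k$,
and let $D=\cC^{\perp_S}$. Let $K$ be the set of lines (one-dimensional
subspaces) contained in $B\cap D$. We must show that $\Pr[K=\emptyset]>0$.

Call a set $T$ of lines in $B$ \emph{clean} if its lines are independent and
spanned by heavy vectors, and every nonzero vector of $B$ in their span $S_T$
lies on one of them. Subsets of a clean set are clean, and every nonzero vector
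of $S_T$ is heavy. Let $Y_\ell$ count the clean $\ell$-element subsets of $K$.
Let $Z$ count the pairs $(T,L)$ in which $T\subseteq K$ is clean, $|T|<t$,
$L\in K\setminus T$, and $T\cup\{L\}$ is not clean. Then
\begin{equation}\label{eq:sieve}
\mathbf 1[K=\emptyset]\ge\sum_{\ell=0}^t(-1)^\ell Y_\ell-Z.
\end{equation}
Indeed, both sides are $1$ if $K=\emptyset$. Otherwise fix $L\in K$. The map
$T\mapsto T\triangle\{L\}$ is injective, and it sends each clean subset of $K$
of even size less than $t$ to one of odd size at most $t$, with at most $Z$
exceptions.

Fix a clean set $T$ of size $\ell<t$ with $\Pr[S_T\subseteq D]>0$. Split
$B\setminus S_T$ into the set $G$ of vectors whose line extends $T$ to a clean
set, and the rest $F$. If $v\in F$, then $v$ is not heavy or $v+y\in B$ for some
nonzero $y\in S_T$. So $|F|\le q^\ell\varepsilon|B|$ by Lemma~\ref{lem:heavy}.
For each of the $q^\ell$ cosets $\Gamma=z+S_T^{\perp_S}$, the same lemma gives
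\[
\frac{|B\cap\Gamma|}{|B|}
=q^{-\ell}\sum_{y\in S_T}\E_{v\in B}\,\chi(\langle v-z,y\rangle_S)
=q^{-\ell}+O(\varepsilon).
\]
Put $\Gamma'=\Gamma\setminus S_T$, so that
$|\Gamma'|=q^{-\ell}|V|(1+O(\xi))$. Since $|S_T|\le q^\ell\varepsilon|B|$, it
follows that
\[
\frac{|G\cap\Gamma'|}{|\Gamma'|}=(1+O(\xi))\frac{|B|}{|V|},\qquad
\frac{|F\cap\Gamma'|}{|\Gamma'|}=O(\xi)\frac{|B|}{|V|}.
\]
By Witt's theorem, any two vectors of $\Gamma'$ are related by a symplectic
automorphism that fixes $S_T$ pointwise. Hence
$\Pr[v\in D\mid S_T\subseteq D]$ is constant on each $\Gamma'$. The sum of these
probabilities over all $v\notin S_T$ is $q^{2n-k}-q^\ell=(1+O(\xi))q^{-k}|V|$.
Given $S_T\subseteq D$, the expected numbers of lines of $K$ spanned by vectors
of $G$ and of $F$ are therefore $(1+O(\xi))\mu$ and $O(\xi)\mu$, respectively.

Summing over $T$ gives $(\ell+1)\E Y_{\ell+1}=(1+O(\xi))\mu\,\E Y_\ell$ for
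$\ell<t$. Thus $\E Y_\ell=(1+O(n\xi))\mu^\ell/\ell!$ for $\ell\le t$, and
$\E Z=O(n\xi e^\mu)$. By \eqref{eq:sieve} and Taylor's theorem,
\[
\Pr[K=\emptyset]\ge e^{-\mu}-\frac{\mu^{t+1}}{(t+1)!}-O(n\xi e^{\mu})
\ge e^{-\mu}-e^{-(t+1)}-O\bigl(ne^{\mu-\alpha n/2}\bigr).
\]
We have $t\to\infty$, $\mu\le(t+1)/e^2$ and $2\mu\le\alpha n/4$, so both error
terms are $o(e^{-\mu})$. Hence some $\cC$ has $K=\emptyset$, and
Lemma~\ref{lem:stab} gives the quantum code.
\end{proof}

\end{document}
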